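\documentclass[12pt]{article}
\usepackage{geometry,mathtools}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Sharp bounds for online learning of convex classes of real-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\opt_p(\F)$ be the least worst-case sum of $p^{th}$ powers of prediction errors that an online learner can guarantee for a function class $\F$ when it receives exact labels. Since the work of Kimber and Long on smooth functions, the threshold in $p$ for $\opt_p(\F)$ to be finite has been found one class at a time. We find it for every bounded convex class on every domain: it is the growth exponent of the sequential fat-shattering dimension. This is false without convexity. For $m$ trials and $p\ge 1$, we show that the dimension determines the optimal error within a factor of $O(\log^2 m)$, and that a learner who is told only whether each guess was too high or too low loses at most a factor of $O(\log^2 m)$. Both factors are sharp. As consequences, the noise-free mistake bounds of a convex class determine its minimax square-loss regret up to logarithmic factors, and if $\opt_p(\F)$ is finite, then interpolation that minimizes a suitable convex energy has finite error for every exponent above $\max(p,2)$.
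\end{abstract}

\noindent {\bf Keywords}: online learning, convex classes, smooth functions, sequential fat-shattering dimension, price of feedback

\section{Introduction}

We study the mistake-bound model for real-valued functions \cite{kl,long,geneson}. Fix a nonempty class $\F$ of functions from a set $X$ to $[0,1]$. An adversary holds a target $f\in\F$. On trial $t$, a deterministic learner is shown $x_t\in X$, guesses $\hat y_t$, and is then told $f(x_t)$. Its \emph{$p$-error} is $\sum_t|\hat y_t-f(x_t)|^p$. Let $\opt_p(\F,m)$ be the infimum over learners of the worst-case $p$-error in $m$ trials, and let $\opt_p(\F)$ be the same quantity with no limit on the number of trials.

Kimber and Long \cite{kl} considered the class $\F_q$ of absolutely continuous functions on $[0,1]$ with $\|f'\|_q\le1$. (They ignore the first trial instead of bounding the range, which does not affect finiteness.) For $q\ge2$ and $p\ge 1$, they showed that $\opt_p(\F_q)$ is finite exactly when $p>1$, and Geneson \cite{geneson} proved that $\opt_{1+\eps}(\F_q)=\Theta(\eps^{-1/2})$. Xie \cite{xie} showed that the threshold is also $1$ when $1<q<2$. Geneson and Zhou \cite{gz} showed that it is $d$ for Lipschitz functions of $d$ variables. All of these classes are convex, as is any class defined by bounds on norms of derivatives. In this paper, we identify the threshold for every convex class.

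The answer is in terms of the sequential fat-shattering dimension of Rakhlin, Sridharan, and Tewari \cite{rst}. Consider a complete binary tree in which each internal node $v$ has an input $x_v$ and a threshold $s_v$. The tree is \emph{$\eps$-shattered} if for each root-to-leaf path there is $f\in\F$ with $f(x_v)\ge s_v+\eps$ wherever the path turns right and $f(x_v)\le s_v-\eps$ wherever it turns left. Let $\fat_\eps(\F)$ be the supremum of the depths of such trees, and define
\[
p^*(\F)=\limsup_{\eps\to0}\frac{\log(1+\fat_\eps(\F))}{\log(1/\eps)},\qquad
S_p(\F,m)=\sum_{j\ge1}2^{-jp}\min\{\fat_{2^{-j}}(\F),m\}.
\]
Logarithms are in base $2$. Unless we say otherwise, implied constants depend at most on $p$.

Daskalakis and Golowich \cite{dg} bounded $\opt_1(\F,m)$ from above in terms of this dimension, and they observed that no matching lower bound holds for all classes. The reason is that one exact label can carry unlimited information (see also \cite{blw}). For example, let $\F$ consist of the functions $f_\sigma(x)=\sigma_x/2+\sum_{k\ge1}\sigma_k4^{-k}$ on the positive integers, where $\sigma$ is a binary sequence. Then $\fat_{1/12}(\F)=\infty$, but the first label identifies the target. Attias et al.\ \cite{attias} characterized the optimal error of a general class using trees with exact labels, a quantity which can collapse under an arbitrarily small perturbation of the class. Doron-Arad, Mehalel, and Mossel \cite{dmm} gave an upper bound in terms of metric entropy, and showed that it is not a characterization. We prove that convexity removes the obstruction.

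\begin{thm}\label{main}
Let $\F$ be convex. Then $\opt_p(\F)$ is finite for $p>p^*(\F)$ and infinite for $0<p<p^*(\F)$. Moreover, for all $p\ge1$ and $m\ge2$,
\[
\Omega\left(\frac{S_p(\F,m)}{\log^2m}\right)\le\opt_p(\F,m)\le O(S_p(\F,m)).
\]
For every $p\ge1$, the factor $\log^2m$ is best possible.
\end{thm}

The upper bounds follow from known methods. The lower bounds and their sharpness are new. Behind the lower bounds is a comparison at a single scale. Let $M_\eps(\F)$ be the least number of errors greater than $\eps$ that a learner can guarantee.

\begin{thm}\label{scale}
If $\F$ is convex and $0<\eta\le\eps\le\frac12$, then
\[
M_\eps(\F)\le\fat_\eps(\F)\qquad\text{and}\qquad
\fat_{\eps+\eta}(\F)=O\left(M_\eps(\F)\log\frac{M_\eps(\F)+1}{\eta}\right).
\]
Neither $M_\eps(\F)$ nor $1/\eta$ can be removed from the logarithm.
\end{thm}

The closest earlier result is due to Jia, Polyanskiy, and Rakhlin \cite{jpr}. They bounded sequential covering numbers in terms of trees whose labels are matched within a tolerance $\beta>0$, with a loss that grows like $\log(1/\beta)$. They noted that convexity gives exact shattering in the non-sequential setting, but that the sequential setting is less clear. Theorem \ref{scale} treats tolerance $0$ for all convex classes. For balls of Banach spaces, a qualitative precursor is James's work on super-reflexivity \cite{james}.

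Our method also measures how much exact labels are worth. Define $\opt^{\rm bit}_p(\F,m)$ in the same way as $\opt_p(\F,m)$, except that the learner is told only whether $f(x_t)\ge\hat y_t$.

\begin{thm}\label{bit}
For every $p\ge1$, the supremum of $\opt^{\rm bit}_p(\F,m)/\opt_p(\F,m)$ over all convex classes with more than one function is $\Theta(\log^2m)$.
\end{thm}

The upper bound tolerates adversarial noise, at an additive cost linear in the $p$-error of the noise itself. For convex classes, this gives a near-realizable guarantee of the kind asked for in \cite{dmm}.

In Section \ref{s:convex}, we prove the inequalities in Theorems \ref{main} and \ref{scale}. The main step uses convexity to round a label without changing any earlier label. In Section \ref{s:bit}, we prove Theorem \ref{bit}, with a construction that also shows that the first two theorems are sharp. In Section \ref{s:cons}, we derive bounds for arbitrary labels and for minimum-energy interpolation.

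\section{Bounds for convex classes}\label{s:convex}

We write $\eps_j=2^{-j}$, we omit $\F$ from $M_\eps(\F)$ and $\fat_\eps(\F)$ when it is clear, and we set $\fat_\eps(\emptyset)=-1$.

We start with the upper bound, which does not need convexity. The proof combines Littlestone's standard optimal algorithm \cite{littlestone}, a weighting scheme in the style of \cite{cfhw}, and aggregation across scales as in \cite{dg}. We include it in order to cover all $p$ and noisy labels.

\begin{lem}\label{upper}
For every class $\F$ there is a learner with the following property. If it receives labels $y_t=f(x_t)+\xi_t$, where $f\in\F$ and the $\xi_t$ are arbitrary, then for all $p>0$ and all $m$,
\[
\sum_{t=1}^m|\hat y_t-f(x_t)|^p=O\Big(S_p(\F,m)+\sum_{t=1}^m|\xi_t|^p\Big).
\]
\end{lem}

\begin{proof}
First fix $\eps$ with $d=\fat_\eps(\F)<\infty$, and let $B$ be the number of $t\le m$ with $|\xi_t|>\eps$. For nonempty $V\subseteq\F$, let $c=c(V,x)$ be the supremum of the $y$ for which $\{g\in V:g(x)\ge y\}$ has the same $\fat_\eps$ as $V$. Then $\{g\in V:g(x)\ge c+3\eps\}$ has smaller dimension than $V$. So does $\{g\in V:g(x)\le c-3\eps\}$, since otherwise a root with input $x$ and threshold $c-2\eps$ would give a deeper tree for $V$.

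Keep a weighted list of nonempty subclasses, initially $\F$ with weight $1$, and predict a weighted median $a$ of the numbers $c(V,x_t)$. If $y_t>a+4\eps$, replace each $V$ having $c(V,x_t)\le a$ by the two classes $V$ and $\{g\in V:g(x_t)\ge y_t-\eps\}$. Give each a quarter of the old weight, and discard empty classes. Act symmetrically if $y_t<a-4\eps$.

Each update multiplies the total weight by at most $3/4$. Follow a class containing $f$, passing at a split to the restricted class when $|\xi_t|\le\eps$ and to the unrestricted one otherwise. Its weight is always at least $4^{-(d+B)}$. Hence there are at most $5(d+B)$ updates, and $|a-f(x_t)|>5\eps$ on at most $6(\min\{d,m\}+B)$ trials. When $d=\infty$, the last bound holds for any predictions.

Now let $a_j$ be the prediction for scale $\eps_j$ on trial $t$. Set $z_0=1/2$, let $z_j$ be the point of $[z_{j-1}-5\eps_{j-1},z_{j-1}+5\eps_{j-1}]$ nearest to $a_j$, and guess $\hat y_t=\lim_j z_j$. If $|a_i-f(x_t)|\le5\eps_i$ for all $i<j$, then induction gives $|z_{j-1}-f(x_t)|\le5\eps_{j-1}$, so $|\hat y_t-f(x_t)|\le30\eps_j$. Thus each nonzero error is at most $30\eps_j$ for some $j$ with $|a_j-f(x_t)|>5\eps_j$. The lemma follows by summing over $j$ and using $\sum_{j:\,\eps_j<|\xi|}\eps_j^p=O(|\xi|^p)$.
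\end{proof}

For the lower bound, define an \emph{exact $\eps$-tree} to be a complete binary tree in which each internal node has an input, the two edges leaving it have labels that differ by more than $2\eps$, and the labeled inputs on each root-to-leaf path agree exactly with some $f\in\F$. The next lemma is standard \cite{littlestone,attias}.

\begin{lem}\label{exact}
For every class, $M_\eps$ is the supremum of the depths of exact $\eps$-trees. Moreover, $M_\eps\le\fat_\eps$ and $\eps^p\min\{M_\eps,m\}\le\opt_p(\F,m)$.
\end{lem}

\begin{proof}
An adversary who descends an exact tree, always taking the label farther from the guess, forces an error greater than $\eps$ at each level. Conversely, suppose that the functions consistent with the past have maximum tree depth $d<\infty$. The labels of $x_t$ that would leave this depth equal to $d$ form a set of diameter at most $2\eps$. If the learner guesses within $\eps$ of all of them, then every error greater than $\eps$ lowers $d$. Finally, an exact $\eps$-tree is $\eps$-shattered, with the midpoints of its labels as thresholds.
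\end{proof}

An \emph{expert} is a rule that outputs a number on trial $t$ as a function of $x_1,\dots,x_t$ alone. A set of experts is an \emph{$\alpha$-cover for $m$ trials} if, for every $f\in\F$ and every $x_1,\dots,x_m$, one of the experts is within $\alpha$ of $f(x_t)$ on all $m$ trials.

For finite label sets, one builds a cover by guessing the times of a learner's mistakes and the labels at those times \cite{bps,rst}. For real labels, a rounded guess may be inconsistent with every function in the class, and then the learner's guarantee says nothing. The next lemma avoids this by moving the target.

\begin{lem}\label{round}
Let $\F$ be convex and $0<\eta\le\eps\le\frac12$. Let $n=\min\{M_\eps,m\}$ and $Q=\lceil(n+1)/(\eps\eta)\rceil$. Then there is an $(\eps+\eta)$-cover for $m$ trials, with outputs in $[0,1]$, of size at most $\sum_{k=0}^n\binom mk(Q+1)^k$.
\end{lem}

\begin{proof}
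Let $A$ be a learner that makes at most $n$ errors greater than $\eps$ in $m$ trials. If $V$ is the set of functions in $\F$ consistent with its history, then $V$ is convex, so $\{g(x):g\in V\}$ is an interval. We may assume that $A$'s guess on $x$ lies in the closure of this interval, since projecting the guess there does not increase any error. If $V$ is empty, let $A$ guess $0$.

We define one expert for each set $I\subseteq\{1,\dots,m\}$ with $|I|\le n$ and each choice of $z_t\in\{0,\frac1Q,\dots,1\}$ for $t\in I$. On trial $t\in I$ it outputs $z_t$. On any other trial $t$ it outputs $A$'s guess for $x_t$ after the history $(x_s,z_s)_{s\in I,\,s<t}$.

Fix $f$ and $x_1,\dots,x_m$. We build $I$ and the $z_t$ one trial at a time, together with a function $g\in\F$ that is exactly consistent with the history built so far. Initially $g=f$. On trial $t$, let $a$ be $A$'s guess after this history, and let $V$ be the set of functions consistent with it. If $|g(x_t)-a|\le\eps+1/Q$, we do nothing.

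Suppose that $g(x_t)>a+\eps+1/Q$, the opposite case being symmetric. By our assumption on $A$, there is $g'\in V$ with $g'(x_t)<a+1/Q$, so $g(x_t)-g'(x_t)>\eps$. Add $t$ to $I$, let $z_t$ be $g(x_t)$ rounded down to a multiple of $1/Q$, and replace $g$ by
\[
(1-\lambda)g+\lambda g',\qquad\text{where}\quad \lambda=\frac{g(x_t)-z_t}{g(x_t)-g'(x_t)}\in\Big[0,\frac1{Q\eps}\Big]\subseteq[0,1].
\]
The new function lies in $V$, takes the value $z_t$ at $x_t$, and differs from the old one by at most $1/(Q\eps)$ everywhere. Also $z_t>a+\eps$.

The history is always consistent with a member of $\F$, and $A$ errs by more than $\eps$ on each of its entries. Therefore $|I|\le n$, and $\|g-f\|_\infty\le n/(Q\eps)$ throughout. On each trial, the resulting expert is within $\eps+1/Q$ of the value $g(x_t)$ at the end of that trial. So it is within $\eps+(n+1)/(Q\eps)\le\eps+\eta$ of $f(x_t)$.
\end{proof}

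If $\cE$ is an $\alpha$-cover for $m$ trials and $\gamma>\alpha$, then
\begin{equation}\label{count}
\min\{\fat_\gamma,m\}\le\log|\cE|.
\end{equation}
Indeed, take a $\gamma$-shattered tree of depth at most $m$, and assign to each path an expert that follows its function along that path. At the node where two paths separate, their inputs so far are the same and their functions differ by at least $2\gamma$. So the two paths have different experts.

\begin{proof}[Proof of the inequalities in Theorem \ref{scale}]
The first is part of Lemma \ref{exact}. For the second, let $n=M_\eps<\infty$, and suppose that there is an $(\eps+\eta)$-shattered tree of depth $T>n$. Apply Lemma \ref{round} with $m=T$ and with $\eta/2$ in place of $\eta$. By \eqref{count}, we have $n\ge1$ and $2^T\le(eT(Q+1)/n)^n$. Thus $2^{T/n}\le e(Q+1)T/n$, which gives $T/n=O(\log Q)=O(\log((n+1)/\eta))$.
\end{proof}

We fix some notation for the rest of the paper. Given $m\ge2$, let $h=\lceil\log m\rceil+2$ and $n_j=\min\{M_{\eps_j},m\}$. For $1\le j\le h$, Lemmas \ref{exact} and \ref{round} give a $2\eps_j$-cover $\cE_j$ for $m$ trials with
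\begin{equation}\label{covers}
\log|\cE_j|=O(n_j\log m)\qquad\text{and}\qquad \eps_j^pn_j\le\opt_p(\F,m).
\end{equation}

We also use a normalization. If $\F$ has more than one function, subtract the pointwise infimum of $\F$ from every function, and multiply by the power $2^k$ that puts the diameter of $\F$ in the supremum norm into $(\frac12,1]$. This multiplies each of $\opt_p$, $\opt_p^{\rm bit}$, and $S_p$ by $2^{kp}$. Afterwards, one trial suffices to show that $\opt_p(\F,m)\ge4^{-p}$.

\begin{proof}[Proof of Theorem \ref{main}, except for sharpness]
Lemma \ref{upper} gives the upper bound. It also gives finiteness for $p>p^*(\F)$, since then $\sum_j\eps_j^p\fat_{\eps_j}$ converges and the learner does not depend on $m$.

If $\opt_p(\F)<\infty$, then $M_\eps\le\eps^{-p}\opt_p(\F)$ by Lemma \ref{exact}. Theorem \ref{scale} gives $\fat_{2\eps}\le C\eps^{-p}\log(1/\eps)$ for a constant $C$ depending on $\F$ and $p$, so $p^*(\F)\le p$.

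Finally, let $p\ge1$ and normalize $\F$. For $j\le h-2$, \eqref{count} and \eqref{covers} give
\[
\eps_j^p\min\{\fat_{\eps_j},m\}\le\eps_j^p\log|\cE_{j+2}|=O(\opt_p(\F,m)\log m).
\]
There are $O(\log m)$ such terms in $S_p(\F,m)$, and the other terms sum to at most $1$.
\end{proof}

\section{Sharp bounds for one-bit feedback}\label{s:bit}

We first prove the upper bound of Theorem \ref{bit}, in a form that allows noise. The learner is a multi-scale version of the window median of Paes Leme, Podimata, and Schneider \cite{pps}, applied to the covers $\cE_j$.

\begin{thm}\label{bitupper}
Let $\F$ be convex, $p\ge1$, and $m\ge2$. There is a learner which is told only whether $f(x_t)+\xi_t\ge\hat y_t$, where the $\xi_t$ are arbitrary and unknown, and which guarantees
\[
\sum_{t=1}^m|\hat y_t-f(x_t)|^p=O\Big(\opt_p(\F,m)\log^2m+\sum_{t=1}^m|\xi_t|^p\Big).
\]
\end{thm}

\begin{proof}
Normalize $\F$, scaling the noise along with it. Let $\phi$ be an odd, continuous, nondecreasing function that equals $0$ on $[0,3]$ and $\frac12$ on $[4,\infty)$. For $j\le h$, give each $E\in\cE_j$ the initial weight $w_{j,E}=1/(h|\cE_j|)$. Write $E_t$ for the output of $E$ on trial $t$. The learner chooses $\hat y_t\in[0,1]$ with
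\[
\sum_{j,E}w_{j,E}\,\phi\big((E_t-\hat y_t)/\eps_j\big)=0,
\]
which is possible by the intermediate value theorem. Let $\sigma_t=1$ if $f(x_t)+\xi_t\ge\hat y_t$, and let $\sigma_t=-1$ otherwise. The learner multiplies each $w_{j,E}$ by $1+\sigma_t\phi((E_t-\hat y_t)/\eps_j)$, so the total weight remains $1$.

Fix $j$ and an expert $E\in\cE_j$ that stays within $2\eps_j$ of the target. Let $B_j$ count the trials with $|\xi_t|>\eps_j$, and let $N_j$ count those with $|\hat y_t-f(x_t)|>6\eps_j$. The multiplier of $E$ is always at least $\frac12$. Suppose that $|\xi_t|\le\eps_j$. If $|E_t-\hat y_t|>3\eps_j$, then $E_t-\hat y_t$ has sign $\sigma_t$. So the multiplier is at least $1$, and it equals $\frac32$ if the error exceeds $6\eps_j$. Therefore $(3/2)^{N_j-B_j}2^{-B_j}\le h|\cE_j|$, which gives
\[
N_j=O(B_j+\log h+n_j\log m).
\]
The $p$-error is at most $m(6\eps_h)^p+\sum_{j\le h}(12\eps_j)^pN_j$. The first term is $O(1)$, and $\sum_j\eps_j^pB_j\le2\sum_t|\xi_t|^p$. The theorem now follows from \eqref{covers}.
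\end{proof}

This proof loses one logarithm in the size of each cover and another in the number of scales. We now show that both losses can occur in the same class.

\begin{thm}\label{construction}
For every $p\ge1$ and all sufficiently large $m$, there are a convex class $\F$ and positive integers $n\le m$ and $b=\Theta(\log m)$ such that
\[
\opt_p(\F,m)\le9n,\qquad \opt_p^{\rm bit}(\F,m)\ge10^{-p}nb^2,\qquad S_p(\F,m)\ge20^{-p}nb^2.
\]
\end{thm}

The class is the convex hull of functions that shatter a deep tree, where the low-order digits of each label encode later parts of the path. An adversary can garble those digits by mixing functions. However, each mixture splits the available mass, so this cannot be done often.

Let $b\ge2$ be a power of $2$. A \emph{block} is a binary string $\tau$ of length $L=b\sum_{s=0}^{b-1}4^s$. Its positions are divided into consecutive \emph{stages} numbered $b-1,b-2,\dots,0$, in that order, where stage $s$ has $b4^s$ positions. We need the following code, which is a Gilbert--Varshamov version of priority encoding \cite{pet}.

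\begin{lem}\label{code}
There are an integer $K=2^{O(b)}$ and maps $a_1,\dots,a_L$ from blocks to $\{0,\dots,K-1\}$ with the following property. If $\tau$ and $\tau'$ differ in stage $r$ and $s\ge r$, then $a_i(\tau)=a_i(\tau')$ for fewer than $4^s\max\{2^{r-s},1/b\}$ positions $i$ in stage $s$.
\end{lem}

\begin{proof}
Fix $s$ and an integer $0\le l\le\min\{s,\log b\}$. Let $k=4^s2^{-l}$ and $\beta_l=4b2^{-l}+2\log b+2$. The part of a block in stages $s-l,\dots,0$ has fewer than $2b4^{s-l}=2b2^{-l}k$ bits. For each possible value of this part and each position in stage $s$, choose $\beta_l$ independent random bits. The probability that two different values receive the same bits in some $k$ positions is at most
\[
2^{4b2^{-l}k}\binom{b4^s}{k}2^{-\beta_lk}\le\big(2^{4b2^{-l}}\cdot eb^2\cdot2^{-\beta_l}\big)^k=(e/4)^k<1.
\]
Fix a choice for which this does not happen. For $i$ in stage $s$, let $a_i(\tau)$ be the concatenation over $l$ of the bits assigned to $\tau$ at position $i$. It has at most $\sum_l\beta_l=O(b)$ bits. The required property follows by taking $l=\min\{s-r,\log b\}$.
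\end{proof}

\begin{proof}[Proof of Theorem \ref{construction}]
Let $P=2LK$, $\delta=1/(8PKL)$, and $\eta=\delta/(8L)$. Choose $b$ to be the largest power of $2$ with $2L^3\eta^{-2}\le m$, and let $n=\lfloor m/L\rfloor$. Since $L^3\eta^{-2}=2^{\Theta(b)}$, we have $b=\Theta(\log m)$. Also $n\ge2L^2\eta^{-2}$.

\medskip\noindent\emph{The class.} For $i$ in stage $s$, let $\gamma_i=4^{-s/p}$, so that $\sum_{i=1}^L\gamma_i^p=b^2$. Define
\[
c_i(\tau)=\gamma_i\,2^{\tau_i-2+\delta(P+i)a_i(\tau)}.
\]
The last term of the exponent lies in $[0,\frac1{4L}]$. Hence $c_i(\tau)\le0.3\gamma_i$ if $\tau_i=0$, and $0.5\gamma_i\le c_i(\tau)\le\gamma_i$ if $\tau_i=1$. We claim that for $i\ne j$,
\begin{equation}\label{decode}
\Big|\log\frac{c_i(\tau)}{c_i(\tau')}-\log\frac{c_j(\tau)}{c_j(\tau')}\Big|<\delta
\quad\Longrightarrow\quad a_i(\tau)=a_i(\tau')\text{ and }a_j(\tau)=a_j(\tau').
\end{equation}
To check this, let $\Delta_i=a_i(\tau)-a_i(\tau')$. The difference of logarithms is an integer plus $\delta N$, where $N=P(\Delta_i-\Delta_j)+(i\Delta_i-j\Delta_j)$ is an integer with $|\delta N|\le\frac12$. So the hypothesis forces $N=0$. Since $|i\Delta_i-j\Delta_j|<P$, we get $\Delta_i=\Delta_j$, and then $(i-j)\Delta_i=0$.

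Let $X$ be the set of binary strings of length less than $nL$. Each $v\in X$ consists of a string $u$ whose length is a multiple of $L$, followed by $i-1$ more bits for some $1\le i\le L$. We call $u$ the \emph{root} of $v$ and $i$ its \emph{position}. For $\sigma\in\{0,1\}^{nL}$, let $f_\sigma(v)=0$ if $v$ is not a prefix of $\sigma$. Otherwise let $f_\sigma(v)=c_i(\tau)$, where $\tau$ is the block that follows $u$ in $\sigma$. Let $\F$ consist of all averages $f_\mu=\E_{\sigma\sim\mu}f_\sigma$, where $\mu$ is a probability distribution.

\medskip\noindent\emph{The lower bounds.} With one-bit feedback, the adversary starts at the empty string and presents its current string as the input. At position $i$, it appends $1$ and reports that the guess was low if the guess is at most $0.4\gamma_i$. Otherwise it appends $0$ and reports that the guess was high. The final string $\sigma$ gives a consistent target $f_\sigma$, and each error is at least $\gamma_i/10$. Thus $\opt_p^{\rm bit}(\F,m)\ge10^{-p}nb^2$.

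Using the same thresholds, and branching only at positions with $\gamma_i\ge10\eps$, we obtain
\begin{equation}\label{fatlow}
\min\{\fat_\eps,m\}\ge n\,|\{i:\gamma_i\ge10\eps\}|.
\end{equation}
Therefore $S_p(\F,m)\ge n\sum_i(\gamma_i/20)^p=20^{-p}nb^2$.

\medskip\noindent\emph{The learner for exact labels.} Write $\mu(u)$ for the probability that $u$ is a prefix of $\sigma$. Say that $\mu$ is \emph{pure} at a root $u$ if $\mu(u)-\mu(u\tau)\le\eta$ for some block $\tau$. We fix one such $\tau$ and call it the \emph{main block}. In that case, every $v$ with root $u$ and position $i$ satisfies
\begin{equation}\label{pure}
0\le f_\mu(v)-\mu(u\tau)\,c_i(\tau)\,\mathbf 1[v\text{ is a prefix of }u\tau]\le\eta.
\end{equation}
Repeated inputs are answered from memory, so we assume that the inputs are distinct. On an input $v$ with root $u$, call a distribution $\nu$ a \emph{candidate} if it is pure at $u$ and $f_\nu$ agrees with all earlier labels of inputs with root $u$. The learner guesses the infimum of $f_\nu(v)$ over all candidates, or $0$ if there are none.

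Fix a target $f_\mu$. If a guess exceeds its label, then no candidate at that root survives the trial. So this happens at most once at each root, and never at a root where $\mu$ is pure. On every other trial, the error is at most the label. Call a trial \emph{large} if its label is at least $1/L$. The trials that are neither large nor overestimates have total $p$-error at most $m/L\le2n$.

\medskip\noindent\emph{Roots where $\mu$ is not pure.} At such a root,
\[
\mu(u)^2-\sum_\tau\mu(u\tau)^2\ge\mu(u)\big(\mu(u)-\max_\tau\mu(u\tau)\big)>\eta^2.
\]
The left side is nonnegative at every root, and its sum over all roots telescopes to at most $1$. So there are at most $\eta^{-2}$ such roots. The labels of all inputs with a given root sum to at most $L$, so each root has at most $L^2$ large trials. The large trials and overestimates at these roots therefore cost at most $(L^2+1)\eta^{-2}\le n$.

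\medskip\noindent\emph{Roots where $\mu$ is pure.} Fix such a root $u$, with main block $\tau$, and consider only the large trials with root $u$. We will show that they cost at most $6\mu(u)$. Since the sum of $\mu(u)$ over all roots is $n$, this will complete the proof.

By \eqref{pure}, the inputs of these trials are prefixes of $u\tau$, so their positions are distinct. Consider any of these trials after the first two, and let $\nu$ be a candidate on that trial, with main block $\tau'$. Put $w=\mu(u\tau)$ and $w'=\nu(u\tau')$. If an earlier large trial has position $j$ and label $y$, then \eqref{pure} shows that its input is also a prefix of $u\tau'$, and that
\[
wc_j(\tau),\ w'c_j(\tau')\in[y-\eta,y]\subseteq[2^{-\delta/4}y,y].
\]
Applying \eqref{decode} to pairs of earlier large trials, we find that
\begin{equation}\label{agree}
a_j(\tau)=a_j(\tau')\text{ for the position $j$ of every earlier large trial.}
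\end{equation}
For the smallest such $j$ we also have $\tau_j=\tau'_j$, because this bit belongs to a longer common prefix. Then $c_j(\tau)=c_j(\tau')$, so $w'\ge2^{-\delta/4}w$.

Call a large trial with position $i$ \emph{hard} if it is one of the first two, or if the main block of some candidate differs from $\tau$ in the first $i$ positions. If the trial is not hard and has input $v$ and label $y$, then every candidate satisfies
\[
f_\nu(v)\ge w'c_i(\tau')\ge2^{-\delta/4-1/(4L)}wc_i(\tau)\ge2^{-\delta/2-1/(4L)}y\ge(1-1/L)y.
\]
The error is then at most $\mu(u)/L$. So the trials that are not hard cost at most $\mu(u)$ in total.

A hard trial with position $i$ costs at most $(\mu(u)\gamma_i)^p\le\mu(u)\gamma_i^p$. Call $\gamma_i^p$ the weight of a trial with position $i$. It remains to show that the hard trials have total weight at most $5$. The first two large trials have total weight at most $2$. The trials that are the earliest large trial in their stage have total weight at most $\sum_s4^{-s}\le\frac43$. If there are no other hard trials, we are done.

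Otherwise, consider the last hard trial that is of neither kind. Let $r$ be its stage, and let $\tau'$ be a main block that makes it hard. Some earlier large input lies in stage $r$ and is a prefix of both $u\tau$ and $u\tau'$. So $\tau$ and $\tau'$ agree on all stages $s>r$, and they must differ in stage $r$. It follows that no earlier large trial lies in a stage $s<r$, since its input would contain all of stage $r$. By \eqref{agree} and Lemma \ref{code}, the large trials up to and including this one have total weight at most
\[
\sum_{s=r}^{b-1}4^{-s}\cdot4^s\max\{2^{r-s},1/b\}\le3.
\]
Each later hard trial is the earliest large trial in its stage. So the total weight of the hard trials is at most $3+\frac43<5$.
\end{proof}

Theorems \ref{bitupper} and \ref{construction} prove Theorem \ref{bit} and the sharpness of Theorem \ref{main}. The next corollary completes the proof of Theorem \ref{scale}.

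\begin{cor}
For each fixed $\eps<\frac1{10}$, there are convex classes with $M_\eps$ finite and arbitrarily large and $\fat_{1/10}=\Omega(M_\eps\log M_\eps)$, where the constant depends on $\eps$. For each $n$, there is a convex class with $M_\eps\le n$ and $\fat_{2\eps}=\Omega(n\log(1/\eps))$ for all small $\eps$.
\end{cor}

\begin{proof}
Use the construction with $p=1$. Lemma \ref{exact} gives $\min\{M_\eps,m\}\le9n/\eps$, so $M_\eps\le9n/\eps$ once $L>9/\eps$. By \eqref{fatlow}, $\fat_{1/10}\ge nb=\Omega(n\log n)$. The second inequality of Theorem \ref{scale} then shows that $M_\eps\to\infty$ as $m\to\infty$. For the second claim, take all functions from an $n$-point set to $[0,1]$, and perform a binary search at each point.
\end{proof}

\section{Bounds for arbitrary labels and for interpolation}\label{s:cons}

In this section, we combine Lemma \ref{round} with known chaining arguments. For $2\le j\le h$, let $\cD_j$ consist of the experts $E-E'$ with $E\in\cE_j$ and $E'\in\cE_{j-1}$, clipped to $[-6\eps_j,6\eps_j]$. Then $\log|\cD_j|=O(n_j\log m)$. For every $i\le h$, every $f\in\F$, and every input sequence, there are $E\in\cE_i$ and $D^j\in\cD_j$ with
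\begin{equation}\label{chain}
\Big|f(x_t)-E_t-\sum_{i<j\le h}D^j_t\Big|\le\frac1m\qquad\text{for all }t\le m.
\end{equation}
Since the guess $\frac12$ never errs by more than $\frac12$, we have $n_1=0$ and $|\cE_1|=1$.

Suppose first that the labels $y_t\in[-1,2]$ are arbitrary. Let $\reg(\F,m)$ be the minimax value of the regret $\sum_{t\le m}(\hat y_t-y_t)^2-\inf_{f\in\F}\sum_{t\le m}(f(x_t)-y_t)^2$. Regret bounds in terms of sequential covers and dimensions appear in \cite{rs,jpr}. For convex classes, we can express the regret through noise-free mistake bounds alone.

\begin{thm}\label{regret}
Let $\F$ be convex, let $m\ge2$, and let $R=\sup_{0<\eps\le1}\min\{M_\eps,\,\eps\sqrt{mM_\eps},\,\eps m\}$. Then
\[
\Omega(R)\le\reg(\F,m)\le O\big((R+1)\log^{3/2}m\big).
\]
In particular, if $M_\eps=\eps^{-p+o(1)}$ with $p>0$, then $\reg(\F,m)=m^{\max\{p/(p+2),\,1-1/p\}+o(1)}$.
\end{thm}

\begin{proof}
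Note that the minimum in the definition of $R$ equals $\min\{n,\eps\sqrt{mn}\}$ for $n=\min\{M_\eps,m\}$.

For the upper bound, we use the chaining scheme of Gaillard and Gerchinovitz \cite{gg} and two facts about exponential weights over $N$ experts \cite[Chapters 2 and 3]{cbl}. The regret is $O(B\sqrt{m\log N})$ for linear losses in $[-B,B]$, and it is $O(\log N)$ for the square loss on a fixed bounded interval.

Let $i\le h$ be the largest index with $n_i\le R$. For $i<j\le h$, we have $\eps_j\sqrt{mn_j}\le R$. For each $E\in\cE_i$, form a forecaster whose guess $z_t$ is $E_t$ plus, for each $j>i$, a weighted average of the outputs of $\cD_j$. The weights on $\cD_j$ are exponential weights for the linear losses $2(z_t-y_t)D_t$, which are $O(\eps_j)$. By convexity of the square loss, this forecaster's regret against any $E+\sum_{j>i}D^j$ is at most
\[
\sum_{i<j\le h}O\big(\eps_j\sqrt{mn_j\log m}\big)=O(R\log^{3/2}m).
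\]
Combining the $|\cE_i|$ forecasters adds $O(R\log m)$, and the error in \eqref{chain} adds $O(1)$.

For the lower bound, take an exact $\eps$-tree of depth $n=\min\{M_\eps,m\}\ge1$. At a node with labels $s\pm\gamma$, where $\eps<\gamma\le\frac12$, present its input $k=\min\{\lfloor m/n\rfloor,\lfloor\gamma^{-2}\rfloor\}$ times with labels $s\pm1$, using independent fair signs. Let $Z$ be the sum of these signs. Follow the edge $s+\gamma$ if $Z\ge0$, and the other edge otherwise. Let $f$ be the function at the leaf reached, and label any remaining trials by $f$.

At this node, the learner's expected loss is at least $k$, and the loss of $f$ is $k-2\gamma|Z|+k\gamma^2$. We have $\E|Z|\ge\sqrt{k/3}$ by Khintchine's inequality, and $\gamma\sqrt k\le1$. So the expected regret from the node is at least $(2/\sqrt3-1)\gamma\sqrt k=\Omega(\min\{1,\eps\sqrt{m/n}\})$. Summing over the $n$ levels gives the bound.
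\end{proof}

The linear interpolation algorithm of Kimber and Long predicts with a consistent function that minimizes $J[f]=\int_0^1f'(x)^2dx$. We show next that this approach extends to every convex class. Call $J:\F\to[0,\infty)$ a \emph{$p$-energy} if it is bounded and convex, and
\begin{equation}\label{energy}
J\Big[\frac{f+g}2\Big]+\Big\|\frac{f-g}2\Big\|_\infty^p\le\frac{J[f]+J[g]}2\qquad\text{for all }f,g\in\F.
\end{equation}
Let \emph{$J$-interpolation} be the learner that guesses $f_t(x_t)$, where $f_t\in\F$ is consistent with the earlier labels and minimizes $J$ among such functions to within $2^{-t}$.

The construction of $J$ below follows Pisier \cite{pisier}, whose method was used for online mirror descent by Srebro, Sridharan, and Tewari \cite{sst}. The new point is that noise-free learnability is a sufficient hypothesis.

\begin{thm}\label{interp}
Let $\F$ be convex. If $J$ is a $p$-energy, then $J$-interpolation has bounded $p$-error. Conversely, if $\opt_q(\F)<\infty$, then $\F$ has a $p$-energy for every $p>\max\{q,2\}$.
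\end{thm}

\begin{proof}
Let $e_t$ be the error of $J$-interpolation on trial $t$. The function $(f_t+f_{t+1})/2$ is consistent with the first $t-1$ labels, and $\|f_{t+1}-f_t\|_\infty\ge e_t$. So \eqref{energy} gives $(e_t/2)^p\le\frac12(J[f_{t+1}]-J[f_t])+2^{-t}$. Summing over $t$ proves the first claim.

For the converse, let $r=\max\{q,2\}$ and fix $r'$ with $r<r'<p$. In this proof, constants may depend on $\F$ and on these exponents. Lemma \ref{exact} gives $M_\eps=O(\eps^{-r})$.

Consider a finite complete binary tree whose nodes are labeled by members of $\F$, with each internal label equal to the average of its two children. Let $g_0,\dots,g_T$ be the labels along a uniformly random path. We claim that $\E\sum_t\|g_t-g_{t-1}\|_\infty^p$ is bounded over all such trees.

Call step $t$ \emph{long} if $\|g_t-g_{t-1}\|_\infty>\eps$. This is determined before the step is taken. Let $Z$ be the number of long steps. Just before the $k^{th}$ long step, choose an input $x_k$ at which the step will change the function by more than $\eps$, and let $\sigma_k$ be the sign of that change. If $k>Z$, let $x_k$ be a fixed input and $\sigma_k=0$. Given the past, which determines $x_1,\dots,x_k$, the variable $\sigma_k$ is symmetric. Since $(g_t)$ is a martingale, for every $m\ge2$ we have
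\[
\eps\,\E\min\{Z,m\}\le\E\sum_{k=1}^m\sigma_kg_T(x_k).
\]
Apply \eqref{chain} to $g_T$ with $i=1$. The single expert of $\cE_1$ contributes mean zero. By the Azuma--Hoeffding bound on exponential moments, $\E\max_{D\in\cD_j}\sum_k\sigma_kD_k=O(\eps_j\sqrt{m\log|\cD_j|})$. Also $n_j\le m^{1-2/r}M_{\eps_j}^{2/r}=O(m^{1-2/r}\eps_j^{-2})$. Hence
\[
\eps m\Pr[Z\ge m]\le1+\sum_{j=2}^hO\big(\eps_j\sqrt{mn_j\log m}\big)=O\big(m^{1-1/r}\log^{3/2}m\big).
\]
So $\Pr[Z\ge m]\le\frac12$ for some $m=O(\eps^{-r'})$ that does not depend on the tree. Applying this to subtrees gives $\Pr[Z\ge km]\le2^{-k}$, and therefore $\E Z=O(\eps^{-r'})$. The claim follows since $\sum_j(2\eps_j)^p\eps_j^{-r'}<\infty$.

Let $G[f]$ be the supremum of $\E\sum_t\|g_t-g_{t-1}\|_\infty^p$ over trees with root $f$, and let $J=\sup G-G$. Trees rooted at $f$ and $g$ can be padded to equal depth with constant steps and joined under the root $(f+g)/2$. This gives \eqref{energy}. Since $J$ is bounded and midpoint convex, it is convex.
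\end{proof}

As an application, we find the threshold for noise-free linear prediction in any real Banach space $W$ of infinite dimension. Let the inputs be the functionals $\varphi$ in the dual unit ball, and let $\F_W$ consist of the functions $\varphi\mapsto(1+\varphi(w))/2$ with $\|w\|\le1$. A norm has \emph{convexity of power type $p$} if, for some $c>0$, all $w,w'$ in its unit ball satisfy $\|(w+w')/2\|\le1-c\|w-w'\|^p$.

\begin{cor}
The infimum of the $p$ with $\opt_p(\F_W)<\infty$ equals the infimum of the $p\ge2$ for which $W$ has an equivalent norm with convexity of power type $p$.
\end{cor}

\begin{proof}
A norm $|\cdot|$ with convexity of power type $p$ satisfies $|x+y|^p+|x-y|^p\ge2|x|^p+c|y|^p$ for some $c>0$ \cite{bcl}. So a multiple of $|w|^p$ is a $p$-energy, and $\opt_p(\F_W)<\infty$.

Conversely, suppose that $\opt_q(\F_W)<\infty$. By Dvoretzky's theorem, for each $n$ there are $w_1,\dots,w_n\in W$ with $\|a\|_2\le\|\sum_ia_iw_i\|\le2\|a\|_2$ for all $a\in\mathbb R^n$. Their coordinate functionals extend to members of the dual unit ball. The targets $\sum_i\pm w_i/(2\sqrt n)$ then force $n$ errors of size at least $1/(4\sqrt n)$, so $q\ge2$.

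Let $p>q$, and regard the $p$-energy from Theorem \ref{interp} as a function on the unit ball of $W$. Averaging it with its reflection and subtracting a constant, we get an even convex function $J$ with $J[0]=0$, $0\le J\le C$, and $J[(w+w')/2]+c\|w-w'\|^p\le(J[w]+J[w'])/2$, for constants $0<c\le C$. In particular, $c\|2w\|^p\le J[w]\le C\|w\|$. So $U=\{w:J[w]\le c\}$ lies in the ball of radius $\frac12$, and its closure is the unit ball of an equivalent norm. For $w,w'\in U$, put $u=(w+w')/2$ and $\theta=c\|w-w'\|^p/C\le1$. Then
\[
J[(1+\theta)u]\le(1-\theta)J[u]+\theta J[2u]\le J[u]+\theta C\le c.
\]
Thus the new norm of $u$ is at most $1/(1+\theta)\le1-\theta/2$, as required.
\end{proof}

\section{Discussion}

Theorem \ref{main} decides whether $\opt_p(\F)$ is finite for every convex class and every $p\ne p^*(\F)$. Both outcomes occur at the threshold. The class $\F_2$ has infinite error at its threshold $p=1$ \cite{kl}, while linear prediction in an infinite-dimensional Hilbert space has finite error at its threshold $p=2$. Theorem \ref{construction} shows that $S_p(\F,m)$ does not determine the error up to a constant factor, so results as precise as those of \cite{long,geneson} need more information about the class. It would be interesting to find a natural condition under which the factor $\log^2m$ can be replaced by a constant.

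Theorem \ref{interp} covers only exponents above $2$, although linear interpolation is optimal up to a constant factor for $\F_2$ when $1<p<2$ \cite{geneson}. We do not know whether, for every convex class and every $p>p^*(\F)$, there is a convex function $J$ for which $J$-interpolation has bounded $p$-error.

Finally, our reductions are not computationally efficient, since the covers from Lemma \ref{round} have size exponential in $M_\eps$. It remains to determine for which convex classes an efficient learner for exact labels yields an efficient learner for noisy or one-bit feedback.

\end{document}
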